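# Varying Kernel Estimates Are Nearly $L_1$-Minimax over Convex Classes Closed under Maxima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Varying kernel estimates use nonnegative kernels whose shape changes with the point of estimation. We determine how much they can lose against arbitrary estimates under $L_1$ loss, for classes that are convex and closed under pointwise maxima. Such classes include monotone, convex and Lipschitz functions. Suppose histograms with $N$ fixed cells approximate the class to accuracy $1/n$, where $n$ is the sample size. Then a nonnegative kernel density estimate is minimax up to a factor $O(\log N)$ and an additive term $O(n^{-1/2})$. For regression with a known but arbitrary design distribution, normal errors and a shift invariant class of bounded oscillation, the same holds for a Nadaraya–Watson estimate, without the additive term. The order $\log N$ is sharp in both problems. For regression we also give a bound that does not involve $N$, and we remove the logarithm for second order classes in fixed dimension.

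**Keywords:** Varying Kernel; Minimax Risk; Shape Constraint; Boundary Effect; Total Variation.

**AMS Subject Classification:** 62G07; 62G08; 62C20

## 1. Introduction

This paper asks how much accuracy is given up by insisting on a nonnegative kernel, when the kernel may vary freely with the point of estimation. We consider both density and regression estimation.

Asymmetric kernels were introduced to remove the boundary bias of symmetric ones without using negative weights. Examples are the Beta and Gamma kernels of Chen (1999, 2000), the inverse Gaussian kernels of Scaillet (2004), and the inverse Gamma kernel of Mnatsakanov and Sarkisian (2012) (M-S). Koul and Song (2013) carried the M-S kernel over to regression and studied the large sample behavior of both estimates. The hope behind this work is that a nonnegative kernel suited to the problem does about as well as any procedure. For particular kernels the evidence is mixed. Beta and Gamma kernel estimates are minimax over Hölder classes for some losses and smoothness indices and not for others; see Bertin and Klutchnikoff (2011) and Ouimet (2026). Birgé (1987) and Biau and Devroye (2003) showed that histograms or kernels of varying width attain the $L_1$-minimax rate for bounded decreasing and block decreasing densities. Each of these results computes the rate for one class on one domain.

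There are also general optimality theorems for linear estimates, which need no rate calculation. Donoho and Liu (1991) and Donoho (1994) treat a single linear functional over a convex class. For estimating a whole vector in Gaussian noise, Donoho et al. (1990) treat orthosymmetric, quadratically convex sets. The closest result to ours is that of Juditsky and Nemirovski (2018). They prove that linear estimates are minimax up to logarithms over a large family of symmetric convex sets, called spectratopes, for losses that include $\ell_1$. Their weights may be negative, and symmetry excludes the monotone and convex classes. For multivariate convex regression, the efficient, nearly minimax estimate of Kur and Putterman (2022) is nonlinear; it concerns squared error and designs with densities bounded above and below.

We show that one structural property, closure under maxima, makes nonnegative kernel estimates nearly minimax in $L_1$ over a convex class. The loss is a factor of order $\log N$, where $N$ is the number of cells needed to discretize the class, plus a term of order $n^{-1/2}$ for densities. For the usual classes in fixed dimension, $\log N=O(\log n)$. No other condition is placed on the sample space, its boundary or the design. We also show that the order $\log N$ cannot be lowered. To our knowledge, no general optimality theorem for nonnegative kernels under an integrated loss was previously available.

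The kernels depend on the class and, in regression, on the design distribution and the noise level. The competing estimates are given the same information. The choice of loss matters, since under squared error linear estimates lose a power of $n$ even for functions of bounded variation (Donoho and Johnstone 1998).

## 2. Varying Kernel Estimation

Let $\mu$ be a $\sigma$-finite measure on a space $\mathcal X$. Write $\|\cdot\|_p$ for the norm of $L_p(\mu)$, $\langle f,g\rangle=\int fg\,d\mu$, $f\vee g=\max(f,g)$ and $f_+=f\vee0$. A *varying kernel* is any measurable function $K:\mathcal X^2\to[0,\infty)$. Throughout, $n\ge2$.

In the *density model*, $X_1,\dots,X_n$ are independent with $\mu$-density $f$, and
$$\hat f_K(x)=\frac1n\sum_{l=1}^nK(x,X_l).\tag{2.1}$$
Like the M-S estimate, $\hat f_K$ need not integrate to one. Normalizing it at most doubles its $L_1$ error.

In the *regression model*, $\mu$ is a probability measure and the $X_l$ are independent with law $\mu$. We observe $Y_l=m(X_l)+\varepsilon_l$, where the errors are independent $N(0,\sigma^2)$ variables, independent of the design, and $\sigma>0$. The Nadaraya–Watson (N-W) estimate is
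$$\hat m_K(x)=\frac{\sum_{l=1}^nK(x,X_l)Y_l}{\sum_{l=1}^nK(x,X_l)},\tag{2.2}$$
taken to be the sample mean $\bar Y$ when the denominator vanishes.

For a class $\Theta$ of densities or regression functions, let
$$R_n(\Theta)=\inf_{\hat\theta}\sup_{\theta\in\Theta}E_\theta\|\hat\theta-\theta\|_1,$$
where the infimum is over all estimates. Let $R_n^K(\Theta)$ be the same infimum restricted to the estimates (2.1) or (2.2).

Our starting point is the M-S kernel on $(0,\infty)$,
$$K_\alpha(x,t)=\frac1{t\,\Gamma(\alpha+1)}\Big(\frac{\alpha x}t\Big)^{\alpha+1}e^{-\alpha x/t}.$$
As Koul and Song (2013) note, it is a density in $t$ with mean exactly $x$, and its integral in $x$ is $1+1/\alpha$ for every $t$. These two facts have an exact consequence. If $f$ is a convex density, Jensen's inequality gives $E\hat f_{K_\alpha}\ge f$, and therefore
$$\|E\hat f_{K_\alpha}-f\|_1=\int_0^\infty(E\hat f_{K_\alpha}-f)\,dx=\frac1\alpha.\tag{2.3}$$
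This holds however steep $f$ is at the origin. Once the bias has a known sign, its $L_1$ norm is a linear functional of $f$. We shall choose kernels by optimizing this mechanism, and then prove that no estimate does much better.

Section 3 states the assumptions and main results. Section 4 describes the selection of the kernel, and Section 5 contains the proofs.

## 3. Minimax Results

We use the following assumptions.

**(A1)** (Density model.) The nonempty class $\mathcal P$ consists of all probability densities in a convex set $\mathcal F$ of nonnegative measurable functions. The set $\mathcal F$ contains $0$, and $f\vee g\in\mathcal F$ whenever $f,g\in\mathcal F$.

**(A2)** (Regression model.) The class $\mathcal M$ is a convex set of measurable functions that contains $0$ and is closed under $\vee$ and under adding constants. Every member satisfies $\sup m-\inf m\le1$.

**(A3)** There are disjoint cells $Q_1,\dots,Q_N$ with $0<\mu(Q_i)<\infty$ such that $\|f-\bar f\|_1\le1/n$ for every $f$ in $\mathcal P$, respectively $\mathcal M$. Here $\bar f$ equals the $\mu$-average $\bar f_i$ of $f$ on $Q_i$, and is zero outside the cells. In the regression model the cells cover $\mathcal X$.

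Convexity of the class and closure under maxima hold for each of the following constraints, and hence for any combination of them:

- monotonicity in a partial order;
- convexity of $f$, or of $f(x)+c|x|^2$;
- a Lipschitz condition in any metric;
- for densities, an upper envelope.

Condition (A3) holds with some finite $N$ for every class that is totally bounded in $L_1$ (modulo constants, in regression). Small cubes show that $N$ is at most a power of $n$ in each of these cases:

- Lipschitz functions on a bounded subset of $\mathbb R^d$, with any finite $\mu$;
- uniformly bounded, coordinatewise decreasing Lebesgue densities on $[0,1]^d$;
- uniformly bounded convex Lebesgue densities on any convex body;
- convex Lebesgue densities on $(0,\infty)$ lying below $B(1+x)^{-2}$.

On a finite set, such as an arbitrary finite partial order, the cells can be the points.

The minimax risk will be described through perturbations that are hard to detect. Put $s=n^{-1/2}$ in the density model and $s=(1+\sigma)n^{-1/2}$ in the regression model. Call $u=(h-g)_+$ a *bump over $g$* if
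$$\begin{aligned}&g\in\mathcal P,\quad h\in\mathcal F,\quad\|(\sqrt h-\sqrt g)_+\|_2\le3s&&\text{(density model)},\\&g,h\in\mathcal M,\quad\|(h-g)_+\|_2\le3s&&\text{(regression model)}.\end{aligned}$$
For $J\ge1$ define
$$\Omega_J=\sup\int\max_{j\le J}u_j\,d\mu,\qquad L_J=\lceil\log_2(2J)\rceil,$$
where the supremum is over all $g$ and all bumps $u_1,\dots,u_J$ over that $g$. We have not tried to optimize the numerical constants below.

### 3.1. Density Estimation

**Theorem 3.1.** *Under (A1) and (A3),*
$$\frac{\min(1,\Omega_N)-30n^{-1/2}}{2304\,L_N}\le R_n(\mathcal P)\le R_n^K(\mathcal P)\le\min(1,\Omega_N)+\frac1n.$$
*In particular,*
$$R_n^K(\mathcal P)\le2304\,L_N\,R_n(\mathcal P)+31n^{-1/2}.$$

The theorem thus compares the two risks and also identifies them, up to the logarithm and the parametric term.

### 3.2. Regression Estimation

**Theorem 3.2.** *Under (A2) and (A3),*
$$\frac{\sigma\,\Omega_N}{192(1+\sigma)L_N}\le R_n(\mathcal M)\le R_n^K(\mathcal M)\le3\Omega_N.$$
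*In particular, $R_n^K(\mathcal M)\le576(1+1/\sigma)L_N\,R_n(\mathcal M)$.*

These are unconditional risks over the whole support, and the design need not have a density. In high or infinite dimension, $N$ may be very large. The next bound does not depend on it.

**Theorem 3.3.** *Suppose (A2) holds, and (A3) holds with some finite $N$. Then*
$$R_n^K(\mathcal M)\le C_\sigma\{R_n(\mathcal M)\log n\}^{1/3},$$
*where $C_\sigma$ depends only on $\sigma$.*

For fixed $\sigma$, it follows that N-W estimates are uniformly consistent whenever some estimate has maximal risk $o(1/\log n)$. This is so even if the space and the class change with $n$.

### 3.3. Sharpness of the Logarithm

**Theorem 3.4.** *Let $\mu$ be uniform on $\{0,1\}^d$, and let $n=\lceil2^{d/2}\rceil$ and $\sigma=1$. Let $\mathcal M$ consist of the restrictions of the convex functions on $\mathbb R^d$ that are 1-Lipschitz in the maximum norm, and let $\mathcal P$ be the set of densities in $\mathcal M$. Then (A1)–(A3) hold with $N=2^d$. There is an absolute constant $C$ such that, for all large $d$ and for both $\Theta=\mathcal P$ and $\Theta=\mathcal M$,*
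$$R_n^K(\Theta)\ge\frac1{25},\qquad R_n(\Theta)\le\frac Cd.$$

Hence neither $L_N$ in the comparisons of Theorems 3.1 and 3.2, nor $\log n$ in Theorem 3.3, can be replaced by a quantity of smaller order.

**Remark.** Closure under maxima cannot be dropped. The proof of $R_n^K(\mathcal P)\ge1/25$ uses only $2d$ affine densities. On their convex hull, estimating the $d$ linear Fourier coefficients by sample means gives risk at most $\sqrt{d/n}$.

### 3.4. Second Order Classes

The upper bound in Theorem 3.2 has no logarithm, and it can sometimes be evaluated directly.

**Theorem 3.5.** *Let $\mathcal M$ be the class of $\frac12$-Lipschitz functions $m$ on the open Euclidean unit ball of $\mathbb R^d$ for which $m(x)+|x|^2/2$ is convex. For every design distribution $\mu$ on the ball,*
$$R_n^K(\mathcal M)\le C_{d,\sigma}\,n^{-2/(d+4)},$$
*where the constant does not depend on $\mu$.*

This class contains all $\frac12$-Lipschitz functions that are convex or have a 1-Lipschitz gradient. The rate is optimal for the uniform design (Stone 1982). So, in $L_1$, neither the boundary of the support nor the roughness of the design forces a slower rate on N-W estimates, provided the kernel is chosen to suit $\mu$.

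## 4. Selection of the Kernel

The kernels are constant on products of cells, and they are found by finite-dimensional convex minimization.

### 4.1. Density Estimation

Let $\mathcal S$ be the set of vectors $p=(\int_{Q_i}f\,d\mu)_{i\le N}$ with $f\in\mathcal P$, and let $\mathcal S_0=\{ap:0\le a\le1,\ p\in\mathcal S\}$. Both sets are convex. For $k\in[0,\infty)^N$ put
$$b_i(k)=\sup_{q\in\mathcal S_0}(q_i-k\cdot q)\in[0,1].$$
Given $k_1,\dots,k_N\in[0,\infty)^N$, define
$$K(x,t)=\frac1{\mu(Q_i)}\Big\{b_i(k_i)+\sum_jk_{ij}1(t\in Q_j)\Big\},\qquad x\in Q_i,$$
and $K(x,t)=0$ for $x$ outside the cells. The term $b_i$ ensures that $E\hat f_K\ge\bar f$, in analogy with (2.3). We choose the $k_i$ to minimize, or nearly minimize, the supremum over $p\in\mathcal S$ of
$$\Psi(K,p)=\sum_i\Big\{b_i(k_i)+k_i\cdot p-p_i+s\Big(\sum_jk_{ij}^2p_j\Big)^{1/2}\Big\}.\tag{4.1}$$

### 4.2. Regression Estimation

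Let $\mathcal K$ be the compact convex set of functions $k\ge0$ that are constant on cells and satisfy $\int k\,d\mu=1$. Put $\nu_i=\mu(Q_i)$ and
$$b_i(k)=\sup_{h\in\mathcal M}(\bar h_i-\langle k,h\rangle)\in[0,1].$$
Given $k_1,\dots,k_N\in\mathcal K$, let $K(x,t)=k_i(t)$ for $x\in Q_i$. We minimize the supremum over $m\in\mathcal M$ of
$$\Psi(K,m)=\sum_i\nu_i\big\{2b_i(k_i)+\langle k_i,m\rangle-\bar m_i+2s\|k_i\|_2\big\}.\tag{4.2}$$

The proofs show that, in both models, the risk is at most $\Psi+1/n$. We do not address adaptation to an unknown class or design distribution.

## 5. Proofs of Main Results

We use the minimax theorem of Fan (1953) in the following form. Let a real function on a product of two convex sets be convex in the first argument and concave in the second. If one of the sets is compact and the function is continuous in that argument, then the infimum over the first argument and the supremum over the second can be interchanged.

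The first lemma is a one-sided version of the duality between linear estimates and moduli of continuity in Donoho and Liu (1991) and Donoho (1994). Constraining only the positive part of a perturbation makes the weights nonnegative.

**Lemma 5.1.** *Give $\mathbb R^N$ the inner product $\langle u,v\rangle_\nu=\sum_j\nu_ju_jv_j$, where all $\nu_j>0$. Let $\mathcal U\subset\mathbb R^N$ be convex with $0\in\mathcal U$, let $s>0$, and put*
$$\omega_i=\sup\{u_i:u\in\mathcal U,\ \|u_+\|_\nu\le s\}.$$
*For each $i$ there is $k\in[0,\infty)^N$ such that*
$$u_i-\langle k,u\rangle_\nu+s\|k\|_\nu\le\omega_i\qquad\text{for all }u\in\mathcal U.$$

**Proof.** Let $\varphi(z)=\sup\{u_i:u\in\mathcal U,\ \|(u-z)_+\|_\nu\le s\}$. This function is concave and coordinatewise nondecreasing. It is at most $z_i+s\nu_i^{-1/2}$, and it is nonnegative when $\|z\|_\nu\le s$. It therefore has a supergradient $k$ at $0$, so that $\varphi(z)\le\omega_i+\langle k,z\rangle_\nu$ for all $z$. Monotonicity gives $k\ge0$. Put $v=sk/\|k\|_\nu$, or $v=0$ if $k=0$. For $u\in\mathcal U$,
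$$u_i\le\varphi(u-v)\le\omega_i+\langle k,u\rangle_\nu-s\|k\|_\nu.\qquad\square$$

The second lemma combines bumps that may overlap in any way. It gives them random heights and takes their maximum. The device is adapted from the random shifts that Miller et al. (2013) use to decompose graphs.

Let $u_1,\dots,u_J\ge0$ be measurable, $U=\max_ju_j$ and $L=L_J$. For $a\in\{0,\dots,L\}^J$ put
$$F_a=\max_j\frac{L+a_j}{2L}\,u_j,\qquad\pi(a)=\prod_j2^{-a_j-1}.$$
The total mass of $\pi$ is at most one, and $\Gamma=\{0,\dots,L-1\}^J$ has mass $(1-2^{-L})^J\ge1/2$. With $e_j$ the $j$th unit vector,
$$0\le F_{a+e_j}-F_a\le u_j/(2L),\qquad a\in\Gamma.\tag{5.1}$$
For $a\in\Gamma$ and $U(x)>0$, let $j$ be the first index attaining the maximum in $F_a(x)$, and put $a^x=a+e_j$. Since $u_j(x)\ge F_a(x)\ge U(x)/2$,
$$F_{a^x}(x)-F_a(x)=\frac{u_j(x)}{2L}\ge\frac{U(x)}{4L}.\tag{5.2}$$

**Lemma 5.2.** *To each $a$ attach a target function $\theta_a$ and a law $P_a$ of the data. Suppose the total variation distance between $P_a$ and $P_{a+e_j}$ is at most $1/2$ for all $a\in\Gamma$ and all $j$. Then every estimate satisfies*
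$$\max_aE_a\|\hat\theta-\theta_a\|_1\ge\frac1{16}\min_{a\in\Gamma}\int_{\{U>0\}}|\theta_{a^x}(x)-\theta_a(x)|\,d\mu(x).$$

**Proof.** Fix $x$ with $U(x)>0$ and let $r_a=E_a|\hat\theta(x)-\theta_a(x)|$. Integrating the triangle inequality against the measure $\min(P_a,P_{a^x})$ gives Le Cam's two-point bound
$$r_a+r_{a^x}\ge\tfrac12|\theta_{a^x}(x)-\theta_a(x)|.$$
The map $a\mapsto a^x$ is injective on $\Gamma$, because the index that was raised is the unique maximizer in $F_{a^x}(x)$. Also $\pi(a^x)=\pi(a)/2$. Hence
$$2\sum_a\pi(a)r_a\ge\sum_{a\in\Gamma}\{\pi(a)r_a+\pi(a^x)r_{a^x}\}\ge\frac14\sum_{a\in\Gamma}\pi(a)|\theta_{a^x}(x)-\theta_a(x)|.$$
Integrate in $x$ and use $\pi(\Gamma)\ge1/2$. $\square$

Now suppose $u_j=(h_j-g)_+$ are bumps over $g$, and let $0\le\lambda\le1$. Then $g+\lambda F_a$ is the maximum over $j$ of convex combinations of $g$ and $h_j\vee g$. Consequently
$$g+\lambda F_a\in\mathcal F,\quad\text{respectively}\quad g+\lambda F_a\in\mathcal M.\tag{5.3}$$
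This is the only use of closure under maxima.

**Proof of Theorem 3.1.** *Upper bound.* The kernel $K=0$ gives $R_n^K\le1$. Discard any cell on which every member of $\mathcal P$ has zero mass.

For the kernel of Section 4.1, $\hat f_K$ is constant on each cell. Its integral over $Q_i$ has mean $b_i(k_i)+k_i\cdot p\ge p_i$ and variance at most $n^{-1}\sum_jk_{ij}^2p_j$. With (A3), this gives
$$E\|\hat f_K-f\|_1\le\Psi(K,p)+1/n.$$

The function $\Psi$ is convex in $(k_1,\dots,k_N)$, and it is concave and continuous in $p$ on the compact closure of $\mathcal S$. By the minimax theorem, it suffices to show that $\inf_K\Psi(K,p)\le\Omega_N$ on that closure. This infimum is a finite concave function of $p$, so it suffices to consider $p$ in the relative interior. Such a $p$ comes from some $g\in\mathcal P$, and all its coordinates are positive.

Apply Lemma 5.1 with $\nu=p$ and $\mathcal U=\{((q_j-p_j)/p_j)_j:q\in\mathcal S_0\}$, and multiply the $i$th inequality by $p_i$. We obtain $k_i\ge0$ for which the $i$th term of (4.1) is at most
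$$\sup\Big\{q_i-p_i:q\in\mathcal S_0,\ \sum_j\frac{(q_j-p_j)_+^2}{p_j}\le s^2\Big\}.\tag{5.4}$$
A vector $q$ allowed in (5.4) comes from a function $h=af\in\mathcal F$, with $f\in\mathcal P$ and $0\le a\le1$. By (A3) and the inequality $(\sqrt y-\sqrt z)^2\le|y-z|$,
$$\|(\sqrt h-\sqrt g)_+\|_2\le\Big\{\sum_j(\sqrt{q_j}-\sqrt{p_j})_+^2\Big\}^{1/2}+\|h-\bar h\|_1^{1/2}+\|g-\bar g\|_1^{1/2}\le3s.$$
Thus $(h-g)_+$ is a bump. For any choice of one such function $h^{(i)}$ for each $i$,
$$\sum_i\int_{Q_i}(h^{(i)}-g)\,d\mu\le\int\max_i(h^{(i)}-g)_+\,d\mu\le\Omega_N.\tag{5.5}$$
So the suprema (5.4) sum to at most $\Omega_N$, as required.

*Lower bound.* Let $u_1,\dots,u_N$ be bumps over $g\in\mathcal P$. Then $\|\sqrt{g+u_j}-\sqrt g\|_2\le3s$, and hence
$$\int u_j\,d\mu\le(1+3s)^2-1\le15s.$$
Put
$$S=\int U\,d\mu,\qquad\lambda=\frac1{18\max(1,S)},\qquad G_a=g+\lambda F_a,\qquad Z_a=\int G_a\,d\mu\in[1,2].$$
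By (5.3), convexity and $0\in\mathcal F$, the density $\theta_a=G_a/Z_a$ belongs to $\mathcal P$.

Fix $a\in\Gamma$, and let $a'=a+e_j$ and $\Delta=G_{a'}-G_a$. By (5.1), $0\le\Delta\le\eta u_j$, where $\eta=\lambda/(2L)\le1/36$. We have $G_a\ge g$, and the function $y\mapsto(\sqrt{g+y}-\sqrt g)^2$ is convex and vanishes at zero. Therefore
$$\|\sqrt{G_{a'}}-\sqrt{G_a}\|_2^2\le\|\sqrt{g+\eta u_j}-\sqrt g\|_2^2\le9\eta s^2\le\frac1{4n}.$$
The function $\sqrt{\theta_a}$ is the projection of $\sqrt{G_a}$ onto the unit ball of $L_2(\mu)$, and this projection is a contraction. So the same bound holds for $\|\sqrt{\theta_{a'}}-\sqrt{\theta_a}\|_2^2$. Squared Hellinger distance is subadditive over products, and Hellinger distance bounds total variation. The hypothesis of Lemma 5.2 follows.

Next, $\theta_{a'}-\theta_a=(\Delta-\theta_a\int\Delta\,d\mu)/Z_{a'}$. Taking $a'=a^x$ and using (5.2), we get
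$$|\theta_{a^x}(x)-\theta_a(x)|\ge\frac\lambda{8L}\{U(x)-30s\,\theta_a(x)\}.$$
Lemma 5.2 now gives
$$R_n(\mathcal P)\ge\frac{\lambda(S-30s)}{128L}\ge\frac{\min(1,S)-30s}{2304L}.$$
Take the supremum over $g$ and the bumps. $\square$

**Proof of Theorem 3.2.** *Upper bound.* Fix $x\in Q_i$ and write
$$c=\langle k_i,m\rangle,\qquad D=\frac1n\sum_lk_i(X_l),\qquad A=\frac1n\sum_lk_i(X_l)(Y_l-c).$$
Whether or not $D$ vanishes,
$$\hat m_K(x)-c=A+(1-D)(\hat m_K(x)-c).$$
We have $EA=0$, $ED=1$ and $|m-c|\le1$. Thus $E|A|\le s\|k_i\|_2$ and $E|1-D|\le n^{-1/2}\|k_i\|_2$. Given the design, $\hat m_K(x)$ is a fixed convex combination of the responses, so the conditional mean of $|\hat m_K(x)-c|$ is at most $1+\sigma$. It follows that $E|\hat m_K(x)-c|\le2s\|k_i\|_2$, and
$$E\|\hat m_K-m\|_1\le\frac1n+\sum_i\nu_i\big\{|\langle k_i,m\rangle-\bar m_i|+2s\|k_i\|_2\big\}.\tag{5.6}$$
Since $|y|=y+2(-y)_+$, the right side is at most $1/n+\Psi(K,m)$.

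The function $\Psi$ is convex and continuous on $\mathcal K^N$ and affine in $m$. By the minimax theorem we may therefore choose $K$ after $m$. Fix $m$, put $g=m/2\in\mathcal M$, and apply Lemma 5.1 to $\mathcal U=\{\bar h-\bar g:h\in\mathcal M\}$. We obtain cellwise constant functions $k_i\ge0$ with
$$\bar h_i-\bar g_i-\langle k_i,h-g\rangle+s\|k_i\|_2\le\omega_i\qquad\text{for all }h\in\mathcal M.$$
Adding arbitrary constants to $h$ shows that $\int k_i\,d\mu=1$. Taking the supremum over $h$ then gives $\Psi(K,m)\le2\sum_i\nu_i\omega_i$.

Every $h\in\mathcal M$ satisfies $\|h-\bar h\|_2^2\le\|h-\bar h\|_1\le s^2$. Hence $\|(\bar h-\bar g)_+\|_2\le s$ implies that $(h-g)_+$ is a bump. As in (5.5), $\sum_i\nu_i\omega_i\le\Omega_N$. Finally, the constant $3s$ is a bump, so $1/n\le\Omega_N$. This proves $R_n^K\le3\Omega_N$.

*Lower bound.* Take any $J$ bumps over $g$, and let $\theta_a=g+\lambda F_a$ with $\lambda=\sigma/\{3(1+\sigma)\}$. These functions belong to $\mathcal M$ by (5.3). By (5.1), $\|\theta_{a+e_j}-\theta_a\|_2\le\sigma/(2\sqrt n)$. The Kullback–Leibler divergence between the two sample laws is thus at most $1/8$, and Pinsker's inequality gives the hypothesis of Lemma 5.2. That lemma and (5.2) yield
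$$R_n(\mathcal M)\ge\frac{\lambda\,\Omega_J}{64L_J}=\frac{\sigma\,\Omega_J}{192(1+\sigma)L_J}\qquad\text{for every }J\ge1.\tag{5.7}$$
Take $J=N$. $\square$

**Proof of Theorem 3.3.** Let
$$T=\min_{K}\sup_{m\in\mathcal M}\sum_i\nu_i\big\{|\bar m_i-\langle k_i,m\rangle|+s\|k_i\|_2\big\},$$
the minimum being over $\mathcal K^N$. Then $s\le T\le1+s$, and (5.6) gives $R_n^K\le3T$. We construct bumps whose number depends only on $T$ and $n$.

Constants cancel in the definition of $T$, so we may restrict $m$ to take values in $[0,1]$. By the minimax theorem there is a finitely supported prior $\Pi$ on such functions for which
$$\sum_i\nu_it_i\ge T/2,\qquad t_i=\min_{k\in\mathcal K}\big\{E_\Pi|\bar m_i-\langle k,m\rangle|+s\|k\|_2\big\}.$$
Write $|y|=\max_{|\phi|\le1}\phi y$ and apply the minimax theorem again. For each $i$ we obtain a function $\phi_i$ from the support of $\Pi$ to $[-1,1]$ such that $v^{(i)}=E_\Pi[\phi_i(m)m]$ satisfies
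$$\bar v^{(i)}_i-\langle k,v^{(i)}\rangle+s\|k\|_2\ge t_i\qquad\text{for all }k\in\mathcal K.$$
Define $c_i$ by $\|(\bar v^{(i)}-c_i)_+\|_2=s$, and take $k$ proportional to $(\bar v^{(i)}-c_i)_+$. For this choice, $\langle k,v^{(i)}\rangle-s\|k\|_2=c_i$. Since also $\|v^{(i)}-\bar v^{(i)}\|_2\le s$, we have
$$\bar v_i^{(i)}-c_i\ge t_i,\qquad\|(v^{(i)}-c_i)_+\|_2\le2s.\tag{5.8}$$

Put $\delta=T/8$ and $q=\lceil2\delta^{-2}\log(64n^2)\rceil$, and draw $m_1,\dots,m_q$ independently from $\Pi$. For $\xi\in\{-1,1\}^q$, let $V_\xi=q^{-1}\sum_l\xi_lm_l$ and define $c(\xi)$ by $\|(V_\xi-c(\xi))_+\|_2=3s$. The functions
$$g=\frac1{2q}\sum_lm_l,\qquad h_\xi=g+\frac{V_\xi-c(\xi)}2=\frac1q\sum_{l:\,\xi_l=1}m_l-\frac{c(\xi)}2$$
belong to $\mathcal M$, and the $(h_\xi-g)_+$ are $2^q$ bumps over $g$.

For each $i$, draw a sign vector $\xi^{(i)}$ whose coordinates are conditionally independent with means $\phi_i(m_l)$. Then $V_{\xi^{(i)}}(x)$ is an average of $q$ independent variables in $[-1,1]$ with mean $v^{(i)}(x)$. Let $D_i=(V_{\xi^{(i)}}-v^{(i)}-\delta)_+\le2$. By the inequalities of Hoeffding and Markov,
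$$P(\|D_i\|_2>s)\le4s^{-2}e^{-q\delta^2/2}\le\frac1{16n}\le\frac\delta2.$$
By (5.8), $c(\xi^{(i)})\le c_i+\delta$ when $\|D_i\|_2\le s$, and $c(\xi^{(i)})\le c_i+2$ always. Hence $Ec(\xi^{(i)})\le c_i+2\delta$, and
$$2\Omega_{2^q}\ge E\sum_i\int_{Q_i}\{V_{\xi^{(i)}}-c(\xi^{(i)})\}\,d\mu\ge\sum_i\nu_it_i-2\delta\ge T/4.$$
Since $T\le2+\sigma$, we have $L_{2^q}=q+1\le C_\sigma T^{-2}\log n$. Inequality (5.7) with $J=2^q$ gives $T^3\le C'_\sigma R_n\log n$, which proves the theorem. $\square$

**Proof of Theorem 3.4.** Take $\mathcal F$ to be the nonnegative members of $\mathcal M$, and take the points as cells. The assumptions are then immediate. Let $B_x$ be the Hamming ball of radius $d/10$ about $x$. The binary entropy of $1/10$ is less than $0.47$, so $|B_x|\le2^{0.47d}$ and $n\mu(B_x)\to0$. Let $A_x$ be the event that no $X_l$ lies in $B_x$.

*Kernel regression estimates.* Consider the $d$ regression functions $m(t)=t_j$. Given the design, the N-W weights $w_l$ at $x$ do not depend on $j$. The differences $X_{lj}-x_j$, $l\le n$, cannot have opposite signs. So the absolute conditional bias is $\sum_lw_l|X_{lj}-x_j|$. On $A_x$ its average over $j$ is at least $1/10$. Integrating in $x$ gives $R_n^K(\mathcal M)\ge1/10-o(1)$.

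*Kernel density estimates.* Consider the $2d$ densities $\frac12+1(t_j=e)$, where $j\le d$ and $e\in\{0,1\}$. For a fixed $x$, call them $f_j^+$ when $e=x_j$ and $f_j^-$ otherwise. Then $f_j^+(x)=1.5$ and $f_j^-(x)=0.5$. Outside $B_x$,
$$\frac1d\sum_jf_j^+\le1.4,\qquad\frac1d\sum_jf_j^-\ge0.6.$$
For large $d$, each of these densities has $P(A_x)\ge4/5$ and $\int_{B_x^c}f\,d\mu\ge14/15$. Moreover,
$$E[\hat f_K(x)\mid A_x]=\int_{B_x^c}K(x,t)f(t)\,d\mu(t)\Big/\int_{B_x^c}f\,d\mu.$$
Put $\kappa=\int_{B_x^c}K(x,t)\,d\mu(t)$. The conditional means average to at most $1.5\kappa$ over the $f_j^+$, and to at least $0.6\kappa$ over the $f_j^-$. The risk at $x$, averaged over all $2d$ densities, is therefore at least
$$\frac45\cdot\frac12\{(1.5-1.5\kappa)_++(0.6\kappa-0.5)_+\}\ge\frac1{25}.$$
The family of densities does not depend on $x$, so $R_n^K(\mathcal P)\ge1/25$.

*A small net.* Let $x^j$ denote $x$ with its $j$th coordinate flipped, and put $I(m)=\sum_j\int|m(x)-m(x^j)|\,d\mu(x)$. Subgradients of the functions defining $\mathcal M$ have $\ell_1$ norm at most one. Hence $\sum_j(m(x)-m(x^j))_+\le1$, and by symmetry $I(m)\le2$.

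We round low degree Fourier expansions, as in Linial et al. (1993). If $b$ takes values in $\{0,1\}$ and has Walsh coefficients $\hat b(S)$, Parseval's identity gives $I(b)=4\sum_S|S|\hat b(S)^2$. Let $b^\circ$ retain the terms with $|S|\le d/10$, and put $\tilde b=1(b^\circ>1/2)$. Then
$$\|b-\tilde b\|_1\le4\|b-b^\circ\|_2^2\le10I(b)/d.$$
At most $2^{0.47d}$ coefficients are retained, and each is a multiple of $2^{-d}$ in $[-1,1]$.

Let $m\in\mathcal M$ take values in $[0,1]$. For $\tau\in(0,1)$ and $r=0,\dots,d-1$, put $b_r=1\{m>(r+\tau)/d\}$. The integral of $d^{-1}\sum_rI(b_r)$ over $\tau$ equals $I(m)$, so this average is at most $2$ for some $\tau$. Since $|m-d^{-1}\sum_rb_r|\le1/d$, we obtain
$$\Big\|m-d^{-1}\sum_r\tilde b_r\Big\|_1\le21/d.$$
Let $\mathcal M_0$ be the set of members of $\mathcal M$ with mean zero. Centering the approximants gives an $L_1$ net $\mathcal N$ for $\mathcal M_0$ of radius $42/d$, with $\log|\mathcal N|\le Cd^22^{0.47d}$.

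*Unrestricted estimates.* We use the minimum distance method of Yatracos (1985). Let $m_0\in\mathcal M_0$ be $f-1$ or $m-\int m\,d\mu$, according to the model. Let $\psi$ range over the functions $\operatorname{sign}(\theta-\theta')$ with $\theta,\theta'\in\mathcal N$. Estimate $\langle\psi,m_0\rangle$ by
$$\hat\ell(\psi)=\frac1n\sum_l\psi(X_l)-\int\psi\,d\mu\qquad\text{or}\qquad\hat\ell(\psi)=\frac1n\sum_l\psi(X_l)(Y_l-\bar Y).$$
In the second expression, replacing $\bar Y$ by $\int m\,d\mu$ changes the value by at most $|\bar Y-\int m\,d\mu|$, which has mean $O(n^{-1/2})$. The sub-Gaussian maximal inequality therefore shows that, in both models, $W=\max_\psi|\hat\ell(\psi)-\langle\psi,m_0\rangle|$ satisfies
$$EW\le C\{\log(2|\mathcal N|)/n\}^{1/2}=o(1/d).$$

Let $\hat\theta\in\mathcal N$ minimize $\max_\psi|\langle\psi,\theta\rangle-\hat\ell(\psi)|$, and let $\theta^*\in\mathcal N$ be within $42/d$ of $m_0$. Testing with $\psi=\operatorname{sign}(\hat\theta-\theta^*)$ gives $\|\hat\theta-\theta^*\|_1\le84/d+2W$. Thus the estimate $1+\hat\theta$, respectively $\bar Y+\hat\theta$, has risk $O(1/d)$ uniformly over the class. $\square$

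**Proof of Theorem 3.5.** The class satisfies (A2), and it satisfies (A3) with some finite $N$. By Theorem 3.2, it suffices to bound $\int U\,d\mu$, where $U=\max_j(h_j-g)_+$ is a finite maximum of bumps.

Fix $t>0$. When $U(x)>t$, let $h_x$ be the first $h_j$ attaining the maximum at $x$, and put $u_x=(h_x-g)_+$. Take the subgradient of least norm of the convex function $h_x+|\cdot|^2/2$ at $x$, and subtract $x$. This gives a measurable vector $v(x)$, with $|v(x)|\le1/2$, such that
$$h_x(y)\ge h_x(x)+v(x)\cdot(y-x)-|y-x|^2/2\qquad\text{for all }y.$$
Following the parametrization of Minty (1962), put $z(x)=v(x)+2x$. For $x,y\in\{U>t\}$,
$$u_x(y)+u_y(x)\ge2t-\{v(x)-v(y)+x-y\}\cdot(x-y)\ge2t-\tfrac14|z(x)-z(y)|^2.$$

The values of $z$ lie in a ball of radius $3$, which can be covered by at most $(1+6t^{-1/2})^d$ balls of radius $\sqrt t$. Let $H\subset\{U>t\}$ be the inverse image of one of them. For $x,y\in H$, the last display gives $u_x(y)^2+u_y(x)^2\ge t^2/2$. Integrate over $H\times H$ and use $\|u_x\|_2\le3s$. We get $\mu(H)^2t^2/2\le18s^2\mu(H)$. Consequently
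$$\mu(U>t)\le36s^2t^{-2}(1+6t^{-1/2})^d.$$
Use this bound for $t\ge n^{-2/(d+4)}$ and the bound $1$ for smaller $t$. Integration in $t$ gives $\int U\,d\mu\le C_{d,\sigma}n^{-2/(d+4)}$. $\square$

## References

Bertin, K., and Klutchnikoff, N. (2011), "Minimax properties of beta kernel estimators," *Journal of Statistical Planning and Inference*, 141, 2287–2297.

Biau, G., and Devroye, L. (2003), "On the risk of estimates for block decreasing densities," *Journal of Multivariate Analysis*, 86, 143–165.

Birgé, L. (1987), "On the risk of histograms for estimating decreasing densities," *The Annals of Statistics*, 15, 1013–1022.

Chen, S.X. (1999), "Beta kernel estimators for density functions," *Computational Statistics & Data Analysis*, 31, 131–145.

Chen, S.X. (2000), "Probability density function estimation using gamma kernels," *Annals of the Institute of Statistical Mathematics*, 52, 471–480.

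Donoho, D.L. (1994), "Statistical estimation and optimal recovery," *The Annals of Statistics*, 22, 238–270.

Donoho, D.L., and Johnstone, I.M. (1998), "Minimax estimation via wavelet shrinkage," *The Annals of Statistics*, 26, 879–921.

Donoho, D.L., and Liu, R.C. (1991), "Geometrizing rates of convergence, III," *The Annals of Statistics*, 19, 668–701.

Donoho, D.L., Liu, R.C., and MacGibbon, B. (1990), "Minimax risk over hyperrectangles, and implications," *The Annals of Statistics*, 18, 1416–1437.

Fan, K. (1953), "Minimax theorems," *Proceedings of the National Academy of Sciences*, 39, 42–47.

Juditsky, A., and Nemirovski, A. (2018), "Near-optimality of linear recovery from indirect observations," *Mathematical Statistics and Learning*, 1, 171–225.

Koul, H.L., and Song, W. (2013), "Large sample results for varying kernel regression estimates," *Journal of Nonparametric Statistics*, 25, 829–853.

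Kur, G., and Putterman, E. (2022), "Efficient minimax optimal estimators for multivariate convex regression," arXiv:2205.03368.

Linial, N., Mansour, Y., and Nisan, N. (1993), "Constant depth circuits, Fourier transform, and learnability," *Journal of the ACM*, 40, 607–620.

Miller, G.L., Peng, R., and Xu, S.C. (2013), "Parallel graph decompositions using random shifts," *Proceedings of the 25th ACM Symposium on Parallelism in Algorithms and Architectures*, 196–203.

Minty, G.J. (1962), "Monotone (nonlinear) operators in Hilbert space," *Duke Mathematical Journal*, 29, 341–346.

Mnatsakanov, R., and Sarkisian, K. (2012), "Varying kernel density estimation on $\mathbb R_+$," *Statistics & Probability Letters*, 82, 1337–1345.

Ouimet, F. (2026), "Minimax properties of gamma kernel density estimators under $L^p$ loss and $\beta$-Hölder smoothness of the target," arXiv:2602.10103.

Scaillet, O. (2004), "Density estimation using inverse and reciprocal inverse Gaussian kernels," *Journal of Nonparametric Statistics*, 16, 217–226.

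Stone, C.J. (1982), "Optimal global rates of convergence for nonparametric regression," *The Annals of Statistics*, 10, 1040–1053.

Yatracos, Y.G. (1985), "Rates of convergence of minimum distance estimators and Kolmogorov's entropy," *The Annals of Statistics*, 13, 768–774.
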